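# The Worst-Case Price of Deterministic Shared Representations in Incomplete Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared representation of incomplete multi-view data should explain the dependence between observed and missing views, and it should be recoverable from the observed views. We measure the two failures by conditional mutual informations and ask how much their sum grows when a stochastic encoder must be replaced by a function of the complete sample. The views are finite-valued, and the missing pattern is independent of the data. If every view is missing with probability at least $q$, we prove that the loss grows by a factor of at most $C/\sqrt q$. The constant $C$ does not depend on the number of views, their alphabets or their distribution. A matching example shows that the order $1/\sqrt q$ is optimal, even when views go missing independently. The same factor bounds the gain from encoding independent samples jointly, which gives a quantitative multi-view form of the Gács–Körner theorem. When views are observed independently or as a uniform subset of fixed size, at a rate of at most one third, the optimal loss equals a single averaged conditional mutual information up to an absolute factor.

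## 1 Introduction

Multi-view methods commonly separate what the views share from what is private to each. When views can be absent, the shared part is what should survive the loss of a view and carry the prediction. Mutual information is the usual language for this goal, as in the multi-view information bottleneck [2] and dual contrastive prediction [3]. The TDLSR framework of Li et al. [1] formulates it through three principles, called information shift, interaction and orthogonality. Its objective is derived for distributions over representations, its encoders are deterministic networks, and its generalization analysis supposes that the separation has been achieved. This leaves a basic question: if a good shared representation exists as a conditional distribution, does a good shared *feature* exist?

Earlier answers concern two or three variables. Gács and Körner [4] showed that mutual information can be extracted from long blocks only when it can be extracted exactly from one sample. The stochastic relaxation of their problem is the region of tension [5, 6]. For three variables with vanishing conditional mutual informations, a common variable exists [8]. Romashchenko [9] proved a robust version for strings, with an additive error logarithmic in their complexity. The strong functional representation lemma [7] removes randomness at an additive cost that does not vanish with the loss. Wentworth and Lorell [10, 11] call such representations natural latents, and asked whether for two views a constant *factor* suffices. We recall an informal announcement in 2026 of a computer-checked proof of that two-view statement. We have not been able to consult it, do not use it, and claim no priority for that case.

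Three issues remain for incomplete data. (i) One feature must serve all missing patterns at once, while a two-view theorem treats a single split of the views. (ii) Additive errors say nothing when the loss is small, which is the case of interest. (iii) The effects of the number of views and of the missing rate are unknown.

We resolve these issues for finite-valued views and missing patterns independent of the data. Our contributions are as follows:

- If each view is missing with probability at least $q$, a deterministic representation loses at most a factor $C/\sqrt q$. The number of views plays no role.
- The order $1/\sqrt q$ is attained. In particular, the constant-factor statement fails for many views: with one of $V$ views missing uniformly at random, the worst-case factor is $\Theta(\sqrt V)$.
- We bound the gain from encoding samples jointly, and give an entropy formula for the optimal loss under two standard sampling schemes with observation rate at most $1/3$.

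## 2 Method

The construction has three components. We draw two copies of a stochastic representation, merge their values into cells, and round the cell label to a function of the sample. The three lemmas are proved in Appendix A.

### 2.1 Problem definition

Let $X=(X_1,\dots,X_V)$ be finite-valued views, and write $X_A=(X_v)_{v\in A}$. A random set $M\subseteq[V]$ of views is missing, and $K=[V]\setminus M$ is observed. The set $M$ is independent of the data, labels and representations. Its law is otherwise arbitrary, and $q$ is a number with $\Pr(v\in M)\ge q$ for every $v$. Information quantities are computed for fixed $M$, and $\mathbb E$ in front of them averages over $M$. Logarithms are natural, and $\lesssim$ hides an absolute constant.

A *representation* is a finite-valued variable $S$ jointly distributed with $X$. Its loss is

$$\mathcal L(S)=a(S)+b(S),\qquad a(S)=\mathbb E\,I(X_M;X_K\mid S),\qquad b(S)=\mathbb E\,I(S;X_M\mid X_K).\tag{1}$$

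The term $a$ is the cross-view dependence that $S$ fails to explain. The term $b$ is the information about the sample that $S$ holds and the observed views do not. For two views, one of which is missing, these are the quantities used in [2, 5, 11]. Define

$$\mathcal L_{\rm sto}=\inf_S\mathcal L(S),\qquad \mathcal L_{\rm det}=\min_{W=f(X)}\mathcal L(W).$$

For a deterministic $W$ we have $b(W)=\mathbb E\,H(W\mid X_K)$. Thus $W$ is defined on the complete sample, and a small loss means that an incomplete sample nearly determines it. The loss (1) is not the training objective of [1]. Section 4 relates it to the three principles.

### 2.2 Conditionally Independent Copies of a Representation

Given $X$, draw $S_1$ and $S_2$ independently from the conditional law of $S$. Such copies are standard in the study of information inequalities [13, 8], and part (a) below is a form of Shearer's argument [12].

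**Lemma 1.** (a) For finite-valued $U,Y$ jointly distributed with $X$,
$$q\,I(X;Y\mid U)\le \mathbb E\,I(X_M;Y,X_K\mid U).$$
(b) We have $\mathbb E\,I(X_M;S_2,X_K\mid S_1)\le\mathcal L(S)$ and $b((S_1,S_2))\le 2b(S)$.

So the second copy adds at most $\mathcal L(S)$ nats about the missing views, and at most $\mathcal L(S)/q$ nats about the whole sample. Our final bound is the geometric mean of these two scales.

### 2.3 Proximity-Based Merging of Representation Values

When the second copy adds little, the conditional laws of $S$ form clusters. Replacing a value by its cluster is not enough, because a rare event can carry arbitrarily much information. We therefore merge only those *pairs* of values whose probability is typical for their cluster.

**Lemma 2.** Let $\varepsilon=I(X;S_2\mid S_1)$. There are a function $T$ of $(S_1,S_2)$ and a function $f$ of $X$ such that $\Pr(T\ne f(X))\lesssim\varepsilon$ and, for every finite-valued $Y$ on the same probability space,
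$$I(Y;S_1,S_2\mid T)\le 868\,\big[I(Y;S_1\mid S_2)+I(Y;S_2\mid S_1)\big].\tag{2}$$

Inequality (2) has no additive error. This lets us use it for $Y=X_M$, where its right side can be much smaller than $\varepsilon$.

### 2.4 Rounding by an Exponential Race

We remove the remaining randomness with the exponential race of Li and El Gamal [7]. We analyze it so that the excess loss vanishes with $b(T)$ and shrinks further when $T$ is nearly deterministic.

**Lemma 3.** Let $T$ be a representation, let $f$ be any function of $X$, and put $\delta=\Pr(T\ne f(X))$. Then
$$\mathcal L_{\rm det}\le\mathcal L(T)+4\sqrt{b(T)\,\min\{1,\;4\delta+4b(T)\}}.$$

### 2.5 Theoretical Results

The following theorems hold in the setting of Section 2.1 and are proved in Appendix B. The constants $c,C,V_0>0$ are absolute.

**Theorem 1. (Derandomization of Shared Representations.)** If every view is missing with probability at least $q>0$, then
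$$\mathcal L_{\rm sto}\le\mathcal L_{\rm det}\le \frac{C}{\sqrt q}\,\mathcal L_{\rm sto}.$$
For every law of $M$ we also have $\mathcal L_{\rm det}\le\mathcal L_{\rm sto}+4\sqrt{\mathcal L_{\rm sto}}$.

**Theorem 2. (Optimality of the Rate.)** For every $V\ge V_0$ there are $V$ finite-valued views with
$$0<\mathcal L_{\rm sto}\le 7/V,\qquad \mathcal L_{\rm det}\ge c/\sqrt V$$
under each of the following laws:

(a) exactly one view, chosen uniformly, is missing;

(b) views are missing independently with probability $q$, where $1/(V+1)<q\le 1/V$.

Hence the worst-case ratio $\mathcal L_{\rm det}/\mathcal L_{\rm sto}$ is $\Theta(q^{-1/2})$ as $q\to0$.

**Theorem 3. (Limited Gain from Joint Encoding.)** Regard $N$ independent samples, each with its own independent missing set, as a system of $NV$ views. Let $\mathcal L^{(N)}_{\rm det}$ be its optimal deterministic loss. Then
$$N\mathcal L_{\rm sto}\le\mathcal L^{(N)}_{\rm det}\le N\mathcal L_{\rm sto}+4\sqrt{N\mathcal L_{\rm sto}}.$$
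Consequently, if $q>0$, then $\mathcal L_{\rm det}\le Cq^{-1/2}\,\mathcal L^{(N)}_{\rm det}/N$ for every $N$.

**Theorem 4. (Entropy Formula for Sparse Observation.)** Suppose that $K$ is a uniform $k$-subset with $3k\le V$, or contains each view independently with probability $p\le1/3$. In the first case, let $(A,B)$ be a uniform pair of disjoint $k$-subsets. In the second, assign each view independently to $A$, to $B$ or to neither, with probabilities $p,p,1-2p$. Put
$$\kappa=\mathbb E\,I\big(X_A;X_{[V]\setminus(A\cup B)}\mid X_B\big).$$
Then $\kappa\le\mathcal L_{\rm sto}\le\mathcal L_{\rm det}\le C\kappa$.

The quantity $\kappa$ involves no representation. It is the gain in log-loss from imputing $X_A$ with all other views instead of with $X_B$ alone. Some restriction on the observation rate is needed. For $V=2$ and $k=1$ we have $\kappa=0$, while two dependent bits with full joint support have $\mathcal L_{\rm det}>0$.

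## 3 A Worst-Case Instance

We now describe the views used in Theorem 2. Let $\ell=\lfloor\sqrt V\rfloor+1$. Erdős and Sachs [16] proved that for every $\ell\ge3$ there is a 3-regular graph with at most $4^\ell$ vertices and no cycle shorter than $\ell$. Fix such a graph, with edge set $E$, and fix a vertex $o$.

Identify $z\in\mathbb F_2^E$ with a set of edges. Let $|z|$ be its size, and let $\partial z$ be the indicator vector of its odd-degree vertices. Put
$$\mathcal Z=\{z:\ \partial z=\mathbf 1_o+\mathbf 1_u\text{ for some vertex }u\}.$$
The vertex $u$ is determined by $z$, and we call it the *head* of $z$. Join $z$ to $z+e$ for each of the three edges $e$ at its head. This makes $\mathcal Z$ a 3-regular graph. It is the mod-2 homology cover, which Arzhantseva, Guentner and Špakula [17] used to embed graphs of large girth coarsely in Hilbert space.

Let $Z$ be uniform on $\mathcal Z$, and let $\theta=4/\sqrt V\le1/2$. Each view is a vector in $\mathbb F_2^E$. Given $Z$, all coordinates of all views are independent, and each agrees with the corresponding coordinate of $Z$ with probability $(1+\theta)/2$.

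The views together determine $Z$ up to bounded entropy, so the stochastic representation $Z$ has loss $O(1/V)$. A deterministic representation with a small value of $a$ must locate $Z$ within a ball. These balls are trees, so it must distinguish a constant fraction of neighboring states. Each view gives evidence of size $1/\sqrt V$ about such a pair. As with a majority vote, this forces the representation to depend on a single view with probability of order $1/\sqrt V$.

## 4 Application to Label Prediction and Private Representations

The feature supplied by Theorem 1 is built without labels. It nevertheless serves every label whose prediction tolerates missing views. For a finite-valued label or label vector $Y$, let
$$\Delta(Y)=\mathbb E\,I(Y;X_M\mid X_K).$$
This is the increase in optimal log-loss caused by the missing views.

**Corollary.** Let $q>0$, let $W$ attain $\mathcal L_{\rm det}$, and put $L=Cq^{-1/2}\mathcal L_{\rm sto}$.

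(i) $W$ can be guessed from the observed views with error probability at most $L$.

(ii) For every $Y$, we have $I(W;Y)\ge I(X;Y)-(L+\Delta(Y))/q$.

(iii) There are randomized private representations $O_v$ such that $(W,O_v)$ determines $X_v$, each $O_v$ is independent of $W$, and $\mathbb E\,I(O_M;O_K\mid W)\le L$.

*Proof.* Part (i) follows from $1-\max_t p(t)\le H(p)$.

For (ii), Lemma 1(a) gives $q\,I(X;Y\mid W)\le a(W)+\mathbb E\,I(X_M;Y\mid X_K,W)$. Since $W$ is a function of $X$, the last term is at most $\Delta(Y)$, and $I(X;Y\mid W)=I(X;Y)-I(W;Y)$.

For (iii), divide $[0,1]$ into intervals of lengths $\Pr(X_v=x\mid W)$. Draw $O_v$ uniformly from the interval of the actual value $X_v$, independently for each $v$. Then $O_v$ is uniform given $W$, and data processing gives the last claim. ∎

Part (iii) gives counterparts of the three principles of [1]: no information is lost, the shared and private parts are orthogonal, and the private parts interact little.

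## 5 Conclusion

For finite-valued views and data-independent missing patterns, the worst-case price of a deterministic shared representation has order $1/\sqrt q$. At any fixed missing rate, stochastic encoders and joint encoding of samples therefore improve the loss (1) by at most a constant factor, however many views there are. These are existence results for a known distribution, and we have not optimized the constants. We do not address learning the feature from data or computing it efficiently.

## References

[1] Li, Q.; Xu, T.; Luo, T.; Zhong, Y.; Li, Y.; Zhou, Y.; and Hou, C. 2025. Theory-driven label-specific representation for incomplete multi-view multi-label learning. *NeurIPS*.

[2] Federici, M.; Dutta, A.; Forré, P.; Kushman, N.; and Akata, Z. 2020. Learning robust representations via multi-view information bottleneck. *ICLR*.

[3] Lin, Y.; Gou, Y.; Liu, X.; Bai, J.; Lv, J.; and Peng, X. 2022. Dual contrastive prediction for incomplete multi-view representation learning. *IEEE TPAMI*, 45(4).

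[4] Gács, P.; and Körner, J. 1973. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2).

[5] Prabhakaran, V. M.; and Prabhakaran, M. M. 2014. Assisted common information with an application to secure two-party sampling. *IEEE Trans. Inf. Theory*, 60(6).

[6] Li, C. T.; and El Gamal, A. 2017. Extended Gray–Wyner system with complementary causal side information. arXiv:1701.03207.

[7] Li, C. T.; and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64(11).

[8] Makarychev, K.; Makarychev, Y.; Romashchenko, A.; and Vereshchagin, N. 2002. A new class of non-Shannon-type inequalities for entropies. *Communications in Information and Systems*, 2(2).

[9] Romashchenko, A. 2022. Clustering with respect to the information distance. arXiv:2110.01346.

[10] Wentworth, J.; and Lorell, D. 2025. Natural latents: Latent variables stable across ontologies. arXiv:2509.03780.

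[11] Wentworth, J.; and Lorell, D. 2025. Are (approximately) deterministic natural latents all you need? Bounty problem, LessWrong.

[12] Chung, F.; Graham, R.; Frankl, P.; and Shearer, J. 1986. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 43.

[13] Zhang, Z.; and Yeung, R. W. 1998. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory*, 44(4).

[14] Holley, R.; and Stroock, D. 1987. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46.

[15] Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*, Chapter 4. Oxford University Press.

[16] Erdős, P.; and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 12.

[17] Arzhantseva, G.; Guentner, E.; and Špakula, J. 2012. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 22.

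## A Derivation of the Three Lemmas

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance, and let $\mathrm{TV}$ be total variation distance. We use the standard facts that $h$ is a metric, that $h^2$ is jointly convex, and that
$$\mathrm{TV}\le h,\qquad h^2\le\min\{2\,\mathrm{TV},\,D(P\|Q)\},\qquad h^2(P\otimes P,Q\otimes Q)\le2h^2(P,Q).$$
Also, for every event $F$,
$$Q(F)\le2P(F)+2h^2(P,Q).\tag{3}$$
Values of probability zero are discarded throughout.

### A.1 Proof of Lemma 1

(a) Put $d_v=I(X_v;Y\mid U,X_{[v-1]})\ge0$, so that $\sum_vd_v=I(X;Y\mid U)$. For $v\in M$, the chain rule gives
$$d_v\le I\big(X_v;Y,X_K\mid U,X_{M\cap[v-1]}\big).$$
Summing over $v\in M$ gives $\sum_{v\in M}d_v\le I(X_M;Y,X_K\mid U)$. Now average over $M$.

(b) We have
$$I(X_M;S_2\mid X_K,S_1)=H(S_2\mid X_K,S_1)-H(S_2\mid X)\le I(S_2;X_M\mid X_K).$$
Adding $I(X_M;X_K\mid S_1)$ and averaging gives the first claim. Adding $I(X_M;S_1\mid X_K)$ instead gives the second. ∎

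### A.2 Proof of Lemma 2

We first show that a measure comparable to a product measure on a dense bipartite graph satisfies the required inequality. The final comparison is the perturbation argument of Holley and Stroock [14].

**Lemma 4.** Let $\alpha,\beta$ be strictly positive probability distributions on finite sets $\mathcal A,\mathcal B$. Let $G\subseteq\mathcal A\times\mathcal B$ have $\beta$-measure at least $3/4$ in every row and $\alpha$-measure at least $3/4$ in every column. Let $(U_1,U_2)$ have a law $\mu$ supported on $G$, with $k\le\mu/(\alpha\otimes\beta)\le4k$ on $G$ for some $k>0$. Then every finite-valued $Y$ satisfies
$$I(Y;U_1,U_2)\le868\,[I(Y;U_1\mid U_2)+I(Y;U_2\mid U_1)].$$

*Proof.* Let $\phi(s,t)=s\log(s/t)-s+t$, with $\phi(0,t)=t$. Apply $1-1/x\le\log x\le x-1$ at $x=\sqrt{s/t}$. This gives $\phi(s,t)\ge(\sqrt s-\sqrt t)^2$ always, and $\phi(s,t)\le3(\sqrt s-\sqrt t)^2$ when $s\le t$.

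For $F\ge0$, write $\mathrm{Ent}(F)=\mathbb E\,\phi(F,\mathbb EF)=\min_t\mathbb E\,\phi(F,t)$. Tensorization of entropy [15] states that
$$\mathrm{Ent}_{\alpha\otimes\beta}(F)\le\mathbb E_\alpha\mathrm{Ent}_\beta(F)+\mathbb E_\beta\mathrm{Ent}_\alpha(F).\tag{4}$$

Fix a value $y$. For $(i,j)\in G$, let $F(i,j)$, $u(i)$ and $v(j)$ be the probabilities of $Y=y$ given $(U_1,U_2)=(i,j)$, given $U_1=i$, and given $U_2=j$. With expectations under $\alpha\otimes\beta$, put
$$\mathcal E_y=\mathbb E\big[\mathbf 1_G\,(\phi(F,u)+\phi(F,v))\big],\qquad d(i,j)=\big(\sqrt{u(i)}-\sqrt{v(j)}\big)^2.$$
The lower bound on $\phi$ gives $\mathbb E[\mathbf 1_G\,d]\le2\mathcal E_y$.

For any $(i,j)$, the pairs $(i',j')$ with $(i,j'),(i',j'),(i',j)\in G$ have measure at least $1/4$. For each of them,
$$d(i,j)\le3\,[d(i,j')+d(i',j')+d(i',j)].$$
Integrating over both pairs gives $\frac14\mathbb E\,d\le9\,\mathbb E[\mathbf 1_G\,d]$, so $\mathbb E\,d\le72\mathcal E_y$.

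Extend $F$ outside $G$ by $F=\min(u,v)$. There we have $\phi(F,u)+\phi(F,v)\le3d$. By (4),
$$\mathrm{Ent}_{\alpha\otimes\beta}(F)\le\mathbb E[\phi(F,u)+\phi(F,v)]\le217\,\mathcal E_y.$$
The variational formula for $\mathrm{Ent}$ gives $\mathrm{Ent}_\mu(F)\le4k\,\mathrm{Ent}_{\alpha\otimes\beta}(F)$. Finally, sum over $y$, using $\sum_y\mathrm{Ent}_\mu(F)=I(Y;U_1,U_2)$ and $k\sum_y\mathcal E_y\le I(Y;U_2\mid U_1)+I(Y;U_1\mid U_2)$. ∎

We now prove Lemma 2 in three steps. The first is related in spirit to the clustering in [9].

**(i) Clusters.** Let $p_x$ be the law of $S$ given $X=x$, and let $\pi_s$ be the law of $S_2$ given $S_1=s$. Put
$$e(x)=\sum_sp_x(s)\,h^2(p_x,\pi_s),\qquad B_x=\{s:h(p_x,\pi_s)\le1/8\}.$$
Since $\varepsilon=\mathbb E\,D(p_X\|\pi_{S_1})$, we have $\mathbb E\,e(X)\le\varepsilon$. Markov's inequality gives $p_x(B_x^c)\le64e(x)$.

Call $x$ *good* if $e(x)\le1/512$. For good $x,x'$, write $x\sim x'$ if $h(p_x,p_{x'})\le1/4$. This holds whenever $B_x\cap B_{x'}\ne\emptyset$.

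If $x,x'$ are good and $h(p_x,p_{x'})\le1/2$, the measure $\min(p_x,p_{x'})$ has mass at least $1/2$. At most $1/4$ of this mass lies outside $B_x\cap B_{x'}$, so $x\sim x'$. By the triangle inequality, $\sim$ is therefore an equivalence relation.

Let $f(x)$ be the class of $x$ if $x$ is good, and $\perp$ otherwise. Let $g(s)$ be the class of any good $x$ with $s\in B_x$, and $\perp$ if there is none. This is well defined. Given $X=x$, the event $f(X)\ne g(S_1)$ has probability at most $64e(x)$ if $x$ is good, and at most $1\le512e(x)$ otherwise. Hence
$$\Pr(f(X)\ne g(S_1))\le512\,\varepsilon.\tag{5}$$

If $x\sim x'$, then $\min(p_x,p_{x'})$ has mass at least $3/4$. Integrate the inequality $h^2(p_x,p_{x'})\le2h^2(p_x,\pi_s)+2h^2(p_{x'},\pi_s)$ against this measure to get
$$\tfrac34\,h^2(p_x,p_{x'})\le2e(x)+2e(x').$$
For each class $w$, let $\nu_w=p_{x'}$, where $x'$ minimizes $e$ in the class. Choose $\nu_\perp$ arbitrarily. Then $h^2(p_x,\nu_{f(x)})$ is at most $6e(x)$ for good $x$, and at most $2\le1024e(x)$ otherwise. So
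$$\mathbb E\,h^2(p_X,\nu_{f(X)})\le1024\,\varepsilon.\tag{6}$$

**(ii) Typical pairs.** Let $P$ be the law of $(g(S_1),S_1,S_2)$, and let
$$Q(w,s,s')=\Pr(f(X)=w)\,\nu_w(s)\,\nu_w(s').$$
Consider the law of $(f(X),S_1,S_2)$. Its squared Hellinger distance to $P$ is $\lesssim\varepsilon$ by (5). Its squared distance to $Q$ is $\lesssim\varepsilon$ by (6) and convexity. Hence $h^2(P,Q)\lesssim\varepsilon$.

Call a triple *typical* if $Q>0$ and $1/2\le P/Q\le2$ there. At every other triple, $(\sqrt P-\sqrt Q)^2\ge Q/12$. Let $m_w$ be the $\nu_w\otimes\nu_w$-measure of the pairs $(s,s')$ for which $(w,s,s')$ is atypical. Then
$$\sum_w\Pr(f(X)=w)\,m_w\le12h^2(P,Q)\lesssim\varepsilon.\tag{7}$$

If $m_w>1/100$, put $G_w=\emptyset$. Otherwise, work within the support of $\nu_w$. Let $\mathcal A_w$ and $\mathcal B_w$ be the rows and columns whose atypical entries have $\nu_w$-measure at most $1/10$. Each of these sets omits measure at most $10m_w\le1/10$. Let $G_w$ be the set of typical pairs in $\mathcal A_w\times\mathcal B_w$.

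In both cases $(\nu_w\otimes\nu_w)(G_w^c)\le100m_w$. By (7) and (3),
$$\Pr\big((S_1,S_2)\notin G_{g(S_1)}\big)\lesssim\varepsilon.\tag{8}$$

**(iii) Cells.** Put $T=g(S_1)$ if $(S_1,S_2)\in G_{g(S_1)}$. Otherwise let $T$ be the pair $(S_1,S_2)$ itself, regarded as a symbol distinct from all cluster labels. By (5) and (8), $\Pr(T\ne f(X))\lesssim\varepsilon$.

Given $T=w$, the pair $(S_1,S_2)$ has law proportional to $P(w,\cdot,\cdot)$ on $G_w$. Let $\alpha$ and $\beta$ be $\nu_w$ conditioned on $\mathcal A_w$ and on $\mathcal B_w$. Every row and column of $G_w$ has measure at least $8/9$, and the density relative to $\alpha\otimes\beta$ varies by a factor of at most 4. So Lemma 4 applies. Given any other value of $T$, the pair is constant. Averaging over $T$ gives
$$I(Y;S_1,S_2\mid T)\le868\,[I(Y;S_1\mid S_2,T)+I(Y;S_2\mid S_1,T)].$$
Since $T$ is a function of the pair, $I(Y;S_1\mid S_2,T)\le I(Y;S_1,T\mid S_2)=I(Y;S_1\mid S_2)$. The other term is symmetric, and (2) follows. ∎

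### A.3 Proof of Lemma 3

Let $\omega=(E_t)$ be independent standard exponential variables, one for each value of $T$, independent of $X$. We use the following standard facts about a probability vector $p$. The index minimizing $E_t/p(t)$ has law $p$. The minimum is standard exponential and independent of that index. Given both, each other $E_t/p(t)$ exceeds the minimum by an exponential variable of rate $p(t)$.

Let $p_x$ be the law of $T$ given $X=x$, and put $W=\arg\min_tE_t/p_X(t)$. Then $(X,W)$ has the law of $(X,T)$.

Fix $M$ and condition on a value of $X_K$. Let $r$ be the conditional law of $T$, and put
$$b_0=\mathbb E\,D(p_X\|r),\qquad\gamma=1-\sum_tr(t)^2.$$
Let $\tau_t=E_t/r(t)$, with minimum $\tau$ attained at $t_0$. Bound entropy by cross-entropy against the distribution proportional to $\tau_t^{-1-\lambda}$, where $\lambda>0$:
$$H(W\mid\omega)\le(1+\lambda)\,\mathbb E\log\frac{\tau_W}{\tau}+\mathbb E\log\sum_t\Big(\frac{\tau}{\tau_t}\Big)^{1+\lambda}.$$

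We have $\tau_W=\big(\min_tE_t/p_X(t)\big)\cdot p_X(W)/r(W)$. The minimum here has the same law as $\tau$, so the first expectation equals $b_0$.

Given $\tau$ and $t_0$, each term with $t\ne t_0$ in the last sum has mean at most
$$r(t)\int_0^\infty(1+y/\tau)^{-1-\lambda}\,dy=\frac{r(t)\,\tau}{\lambda}.$$
Since $\log(1+x)\le x$, the second expectation is at most $\gamma/\lambda$. Optimizing over $\lambda$ gives $H(W\mid\omega)\le b_0+2\sqrt{b_0\gamma}$.

Now average over $X_K$ and $M$, and let $\bar\gamma\le1$ be the mean of $\gamma$. By Cauchy–Schwarz,
$$\Xi:=\mathbb E\,H(W\mid X_K,\omega)-b(T)\le2\sqrt{b(T)\,\bar\gamma}.$$
For every $t$, inequality (3) gives
$$\gamma\le2(1-r(t))\le4(1-p_X(t))+4D(p_X\|r).$$
Taking $t=f(X)$ shows that $\bar\gamma\le4\delta+4b(T)$.

Because $\omega$ is independent of $X$ and $W$ is a function of $(X,\omega)$,
$$H(W\mid X_K,\omega)=I(X_M;W,\omega\mid X_K)=I(X_M;W\mid X_K)+I(X_M;\omega\mid W,X_K).$$
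Thus $\Xi=\mathbb E\,I(X_M;\omega\mid W,X_K)$, and
$$\mathbb E\,I(X_M;X_K\mid W,\omega)\le\mathbb E\,I(X_M;X_K,\omega\mid W)=a(T)+\Xi.$$
For fixed $\omega$, the variable $W$ is a function of $X$. Its loss, averaged over $\omega$, is at most $a(T)+b(T)+2\Xi$. Some value of $\omega$ does at least as well. ∎

## B Detailed Proofs of the Theorems

### B.1 Proof of Theorem 1

The inequality $\mathcal L_{\rm sto}\le\mathcal L_{\rm det}$ is immediate. The last claim of the theorem follows by applying Lemma 3 to an arbitrary representation and taking the infimum.

For the main claim, fix $S$ and put $J=\mathcal L(S)$. By Lemma 1(b), the chain rule and symmetry, each of
$$\mathbb E\,I(X_M;S_2\mid S_1),\qquad\mathbb E\,I(X_M;S_1\mid S_2),\qquad\mathbb E\,I(X_M;X_K\mid S_1,S_2)$$
is at most $J$. Both parts of Lemma 1 together give $I(X;S_2\mid S_1)\le J/q$.

Take $T$ and $f$ from Lemma 2. Then $\delta=\Pr(T\ne f(X))\lesssim J/q$, and $b(T)\le2J$ by data processing. Applying (2) with $Y=X_M$ for each $M$ gives
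$$a(T)\le\mathbb E\,I(X_M;S_1,S_2\mid T)+\mathbb E\,I(X_M;X_K\mid S_1,S_2)\le1737\,J.$$
Lemma 3 now yields
$$\mathcal L_{\rm det}\lesssim J+\sqrt{J\,(J/q+J)}\lesssim J/\sqrt q.$$
Take the infimum over $S$. ∎

### B.2 Proof of Theorem 2

We use the views of Section 3, with $V$ sufficiently large.

**(i) The stochastic loss.** Let $\eta(k)=H(Z\mid X_{[k]})$. The views are conditionally i.i.d., so
$$\eta(k-1)-\eta(k)=H(X_k\mid X_{[k-1]})-H(X_1\mid Z)$$
is nonnegative and nonincreasing in $k$.

Let $m=\lceil V/2\rceil$ and $\beta=e^{-4}$. For the laws $P_z,P_{z'}$ of $m$ views under two states, we have
$$\sum\sqrt{P_zP_{z'}}=(1-\theta^2)^{m|z+z'|/2}\le\beta^{|z+z'|}.$$
Using $\sum x_i\le(\sum\sqrt{x_i})^2$ and Jensen's inequality,
$$\eta(m)=\mathbb E\log\sum_{z'}\frac{P_{z'}(X_{[m]})}{P_Z(X_{[m]})}\le2\log\max_z\sum_{z'}\beta^{|z+z'|}.$$

The edge set $z+z'$ is an edge-disjoint union of cycles and a possibly empty path starting at the head of $z$. There are at most $3^k$ such paths of length $k$. Cycles have length $k\ge\ell$, and there are at most $4^\ell3^k\le12^k$ of each length. Hence
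$$\sum_{z'}\beta^{|z+z'|}\le\frac1{1-3\beta}\exp\Big(\sum_{k\ge1}(12\beta)^k\Big)<2.$$
So $\eta(m)\le2$, and monotonicity of the increments gives
$$\eta(V-k)-\eta(V)\le\frac{2k}{\lfloor V/2\rfloor}\le\frac{6k}V\qquad(k\le V/2).\tag{9}$$

We have $a(Z)=0$ and $b(Z)=\mathbb E[\eta(V-|M|)-\eta(V)]$. Under both laws, $\mathbb E|M|\le1$ and $\Pr(|M|>V/2)\le2^VV^{-V/2}$. Also $H(Z)\le|E|\le2\cdot4^\ell$. Therefore $\mathcal L_{\rm sto}\le7/V$ for large $V$.

For the deterministic loss, let $W$ be any function of $X$. Write $X_{-v}$ for all views except $v$, and put
$$J=\frac1V\sum_v\big[I(X_v;X_{-v}\mid W)+H(W\mid X_{-v})\big].$$
Under law (a), $\mathcal L(W)=J$. Under law (b), $\Pr(M=\{v\})\ge1/(6V)$, so $\mathcal L(W)\ge J/6$. It suffices to prove $J\gtrsim1/\sqrt V$.

Let $\bar t$ be the total variation distance between the laws of $W$ given $Z=z$ and given $Z=z'$, averaged over adjacent pairs $z,z'\in\mathcal Z$.

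**(ii) Neighboring states give similar laws of $W$.** Fix adjacent $z,z'$, and work conditionally on $Z=z$. The likelihood ratio of $z'$ to $z$ for the first $k$ views is the martingale
$$L_k=\prod_{v\le k}(1+\xi_v).$$
Here $\xi_v$ is a function of $X_v$ with mean zero and $|\xi_v|\le4\theta$. Thus $\mathbb EL_V^2\le(1+16\theta^2)^V\le e^{256}$.

Put $R=144e^{256}$. Let $\sigma$ be the first $k$ with $L_k>R$, or $\infty$ if there is none, and let $\tilde L=L_{\min(\sigma,V)}$. The maximal inequality gives $\Pr(\sigma\le V)\le1/R$. Orthogonality of martingale increments gives $\mathbb E(L_V-\tilde L)^2\le e^{256}$. By Cauchy–Schwarz, $\mathbb E|L_V-\tilde L|\le1/12$.

Next,
$$\tilde L-1=\sum_v\mathbf 1\{\sigma\ge v\}\,L_{v-1}\,\xi_v.$$
The $v$-th term is bounded by $4\theta R$ in absolute value, and has mean zero given $X_{-v}$. Let $\hat W_v$ be the most likely value of $W$ given $X_{-v}$ under the unconditional law. For any set $F$ of values, we may subtract $\mathbf 1\{\hat W_v\in F\}$ from $\mathbf 1\{W\in F\}$ in the $v$-th term without changing its expectation. This gives
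$$\big|\mathbb E[\mathbf 1\{W\in F\}(L_V-1)]\big|\le4\theta R\sum_v\Pr(W\ne\hat W_v\mid Z=z)+\frac1{12}.$$
The left side is the difference between the probabilities of $W\in F$ under $z'$ and under $z$. Maximize over $F$, average over adjacent pairs, and use $\Pr(W\ne\hat W_v)\le H(W\mid X_{-v})$. We obtain
$$\bar t\le16R\sqrt V\,J+\frac1{12}.\tag{10}$$

**(iii) $W$ locates $Z$.** Choose $v$ whose summand in the definition of $J$ is at most $J$. Let $\rho_z$ and $\bar\rho_w$ be the laws of $X_v$ given $Z=z$ and given $W=w$. Comparing both with the law given $(Z,W)$ yields
$$\mathbb E\,h^2(\rho_Z,\bar\rho_W)\le2I(X_v;W\mid Z)+2I(X_v;Z\mid W).$$
Conditional independence of the views gives
$$I(X_v;W\mid Z)\le I(X_v;W\mid Z,X_{-v})\le H(W\mid X_{-v}).$$
Since $W$ is a function of $X$, we have $I(X_v;Z\mid X_{-v},W)\le I(X_v;Z\mid X_{-v})$, which is at most $6/V$ by (9). Hence
$$I(X_v;Z\mid W)\le I(X_v;X_{-v}\mid W)+6/V.$$
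Altogether, $\mathbb E\,h^2(\rho_Z,\bar\rho_W)\le2J+12/V$.

Let $z_w\in\mathcal Z$ minimize $h(\rho_z,\bar\rho_w)$. The triangle inequality gives $\mathbb E\,h^2(\rho_Z,\rho_{z_W})\le8J+48/V$. On the other hand,
$$h^2(\rho_z,\rho_{z'})=2-2(1-\theta^2)^{|z+z'|/2}\ge\min\{1,\,|z+z'|/V\}.$$
By Markov's inequality,
$$p_{\rm far}:=\Pr\big(|Z+z_W|>\sqrt V\big)\le8\sqrt V\,J+\frac{48}{\sqrt V}.\tag{11}$$

**(iv) Balls are trees.** Fix $w$. Along each edge of $\mathcal Z$, the distance $|z+z_w|$ changes by exactly one. Charge the edge to its endpoint farther from $z_w$. Every vertex receives at most three charges.

Suppose that $|z+z_w|\le\sqrt V<\ell$. Then the edge set $z+z_w$ contains no cycle, so it is empty or a path between the heads of $z_w$ and $z$. At most one edge at the head of $z$ lies in it. Hence such a $z$ receives at most one charge, and
$$\sum_{\{z,z'\}\text{ adjacent}}\min\{\Pr(w\mid z),\Pr(w\mid z')\}\le\sum_z\Pr(w\mid z)\,\big(1+2\cdot\mathbf 1\{|z+z_w|>\sqrt V\}\big).$$
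Sum over $w$ and divide by $|\mathcal Z|$. The graph has $3|\mathcal Z|/2$ edges, so $\frac32(1-\bar t)\le1+2p_{\rm far}$. Together with (10) and (11), this gives
$$\frac13\le\bar t+\frac43\,p_{\rm far}\le(16R+11)\sqrt V\,J+\frac1{12}+\frac{64}{\sqrt V}.$$
Thus $J\gtrsim1/\sqrt V$ for large $V$. Finally, $\mathcal L_{\rm det}>0$ implies $\mathcal L_{\rm sto}>0$ by Theorem 1. ∎

### B.3 Proof of Theorem 3

Applying a representation $S$ independently to each sample gives loss $N\mathcal L(S)$. The last claim of Theorem 1 then gives the upper bound.

For the lower bound we use the usual single-letter argument, as in [5] for two views. Expanding (1) gives
$$\mathcal L(S)=\mathbb E\big[H(X_M\mid X_K)+H(X_M\mid S)+2H(X_K\mid S)\big]-2H(X\mid S).$$
Let $W$ be a function of the samples $X^1,\dots,X^N$. Regard $U_i=(W,X^1,\dots,X^{i-1})$ as a representation of $X^i$.

In the expansion for $W$, the first and last terms equal the sums of the corresponding terms for the $U_i$. The two middle terms are at least the corresponding sums, by the chain rule and because conditioning reduces entropy. So the loss of $W$ is at least $\sum_i\mathcal L(U_i)\ge N\mathcal L_{\rm sto}$. The final claim follows from Theorem 1. ∎

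### B.4 Proof of Theorem 4

For any representation $S$,
$$I(X_A;X_{A^c}\mid X_B)\le I(X_A;S\mid X_B)+I(X_A;X_{A^c}\mid X_B,S)\le I(S;X_{B^c}\mid X_B)+I(X_A;X_{A^c}\mid S).$$
Both $A$ and $B$ are distributed as $K$, so averaging gives $\kappa\le\mathcal L(S)$.

For the upper bound, extend $(A,B)$ to three disjoint sets $(A,B,D)$, drawn symmetrically by the same scheme. This is possible because the observation rate is at most $1/3$.

For each outcome, apply Theorem 1 to the two views $X_A,X_B$, with one of them missing uniformly at random, and to the representation $X_D$. By symmetry, each of the three conditional mutual informations among $X_A,X_B,X_D$ has mean at most $\kappa$. We obtain a function $W$ of $X$, depending on $(A,B,D)$, such that
$$\zeta=I(X_A;X_B\mid W)+H(W\mid X_A)+H(W\mid X_B)$$
satisfies $\mathbb E\,\zeta\lesssim\kappa$.

Draw $K$ independently of $(A,B,D)$. We claim that $\mathbb E\,I(X_A;X_B\mid X_K)\le\kappa$. Enlarge $A\setminus K$ to a set $A'$ using views outside $K\cup A\cup B$, as follows.

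- In the fixed-size scheme, add uniformly chosen views until $|A'|=k$. There are enough because $3k\le V$.
- In the independent scheme, add each available view independently with probability $p^2/((1-p)(1-2p))\le1/2$.

In both cases $(A',K)$ has the law of $(A,B)$, and $B\setminus K$ avoids $A'\cup K$. The claim follows by monotonicity of mutual information.

The Shannon inequality $H(W\mid X_K)\le H(W\mid X_A)+H(W\mid X_B)+I(X_A;X_B\mid X_K)$ now gives
$$\mathbb E\,H(W\mid X_K)\le\mathbb E\,\zeta+\kappa.$$
The same bound holds for $\mathbb E\,H(W\mid X_M)$, because $M$ contains a random subset distributed as $K$.

Since $W$ is a function of $X$,
$$I(X_M;X_K\mid W)=I(X_M;X_K)-H(W)+H(W\mid X_M)+H(W\mid X_K).$$
Moreover, $H(W)\ge I(X_A;X_B)-\zeta$ and $\mathbb E\,I(X_M;X_K)=\mathbb E\,I(X_A;X_B)+\kappa$. Combining these bounds, the mean of $\mathcal L(W)$ over $(A,B,D)$ is at most $4(\kappa+\mathbb E\,\zeta)\lesssim\kappa$. Some outcome $(A,B,D)$ attains this bound. ∎
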